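# Stable Links, Unstable Networks: The Critical Exponent for Power-Law Stochastic Bounded Confidence Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—In stochastic bounded confidence (SBC) dynamics with zero-mean noise, two agents stay close if their influence decays with the opinion difference $x$ like $x^{-\alpha}$ with $\alpha<2$. We ask which exponent, imposed on every link, gives this guarantee for a network whose links may be stronger in one direction than in the other. For influence functions comparable to power laws, on any connected graph with at least three agents and diameter $\Delta$, the critical exponent is $1/\lceil\Delta/2\rceil$. Below it, under sub-Gaussian noise, opinion differences have stretched exponential tails uniformly in time. At it, some influence functions and some bounded, skewed, zero-mean noise make the expected disagreement grow linearly. For arbitrary link exponents, we show that one spanning-forest quantity decides whether opinions stay close under every bounded, possibly biased, noise. On a bistar graph, letting followers influence their leaders can turn a stable society into a polarizing one.

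**Index Terms**—Opinion dynamics; Markov process; Concentration inequality; Spanning forest.

## I. Introduction

Social influence is seldom reciprocal. An agent who is persuaded by an outsider may be talked back by a friend long before the friend is persuaded in turn. We quantify how much this effect weakens a society's ability to hold together.

### A. Background and Motivation

Baccelli, Chatterjee and Vishwanath [2], [3] introduced SBC dynamics. Neighbors accept each other's opinions with a probability $G(x)$ that decreases with their difference $x$, and all opinions are perturbed by noise. Two agents are stable if $G(x)\gtrsim x^{-\alpha}$ for some $\alpha<2$, and the exponent $2$ cannot be increased. These works also give stability conditions for networks. In particular, exponents below $2$ suffice on a bistar graph whose two leaders ignore their followers.

Shree, Chatterjee and Jagannathan [1] proved finite-time bounds for two agents. They extended these to that bistar for bounded noise, with exponents below $1$ between the leaders and below $2/3$ for the followers. They view the two-agent system as the building block of general networks. This raises a question. *How strong must each block be for the assembled network to be stable, if every link carries influence in both directions but not necessarily in equal measure?*

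The closest results we know concern deterministic flocking. Refining Dong and Qiu [4], Cotil [5, Cor. 3.10] showed that a Cucker–Smale system always flocks if its decay exponent is below the reciprocal of the coalescence diameter. On an undirected graph, that diameter is $\lceil\Delta/2\rceil$. This is a sufficient condition, and its proof uses the fact that every link acts at every instant. In SBC dynamics a weak link acts only rarely, and its effect can be undone before it acts again.

### B. Our Contributions

All our results assume influence functions comparable to power laws.

1. We identify a network exponent $\Theta$. If $\Theta<1$, opinion differences concentrate uniformly in time under any sub-Gaussian noise. If $\Theta\ge1$, constant biases in the noise can split the network (Theorem 1).
2. For zero-mean noise, we find the critical link exponent of every connected graph with at least three agents, and we settle the critical case (Theorem 2). The unstable examples use skewed noise.
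3. We compute $\Theta$ for a bistar whose followers influence their leaders, and show that this feedback can destroy stability (Proposition 1).

The quantity $\Theta$ comes from Wentzell's analysis of Markov chains with rare transitions [6], [7]. Our main tool is a new Lyapunov function, which shows that $\Theta$ remains decisive when the transition rates depend on the opinions.

### C. Organization

Sec. II fixes the model and Sec. III states the results. Sec. IV explains the proofs, and Sec. V treats the bistar. Complete proofs are in the appendices.

## II. Stochastic Bounded Confidence Dynamics

We use the general model of [1, Sec. II] on a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ agents. The interacting pairs at each time form a random matching, i.i.d. over time. We assume that each edge has positive probability of being the whole matching.

If $u$ and $v$ interact, then $u$ influences $v$ with probability $G_{u,v}(|X_u(t)-X_v(t)|)$. In that case
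$$X_v(t+1)=\tfrac12\big(X_u(t)+X_v(t)\big)+n_v(t).$$
An agent that is not influenced moves to $X_v(t)+n_v(t)$. Different pairs decide independently. The two decisions within a pair may be coupled in any way determined by their opinion distance.

The noise variables are independent of each other and of the interactions. Their laws may depend on $v$ but not on $t$. We call the noise *sub-Gaussian* if it is so after centering. We call it *diffuse* if each law dominates a positive multiple of Lebesgue measure near $0$.

The *arc* $e=(v,u)$ points from the listener $v$ to the speaker $u$. We write $G_e=G_{u,v}$ and say that $e$ *fires* when $u$ influences $v$. Arcs with $G_e\equiv0$ are deleted.

**Definition 1 (Power-law influence).** Every arc has an exponent $\alpha_e\in[0,\infty)$ such that
$$c(1+x)^{-\alpha_e}\le G_e(x)\le C(1+x)^{-\alpha_e},\qquad x\ge0 .$$

We assume this throughout. The letters $c,C$ denote positive constants that depend on neither time nor the opinions, and may change from line to line.

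Let $R(t)=\max_vX_v(t)-\min_vX_v(t)$. Initial opinions are deterministic, and $\mathbb P_0$ refers to $X(0)=0$. The dynamics is *stable* if the opinion differences converge in law to a proper distribution.

**Definition 2 (Network exponent).** A *forest* is a set of arcs with no directed cycle and at most one arc leaving each agent. Its *roots* are the agents with no outgoing arc. Let $T_k$ be the least sum of exponents of a forest with $k$ roots. Set
$$\Theta=T_1-T_2,$$
with $\Theta=\infty$ if no forest has exactly one root.

By Wentzell's theorem, a Markov chain with constant rates $s^{-\alpha_e}$ has relaxation time $s^{\Theta+o(1)}$ as $s\to\infty$. This motivates the definition but is not used in the proofs.

## III. Bounds for General Social Graphs

**Theorem 1.**

(a) *Suppose that $\Theta<1$ and that the noise is sub-Gaussian, with arbitrary means. Let $\gamma\in(0,1)$ satisfy $\gamma\le1-\Theta$. There are $c_1,c_2>0$ such that*
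$$\mathbb P(R(t)\ge k)\le c_1\exp(-c_2k^{\gamma})\qquad\text{for all }t\ge0,\ k\ge2R(0).$$
*If the noise is also diffuse, the dynamics is stable, with convergence in total variation.*

(b) *Suppose that $\Theta\ge1$ and that the noise is integrable. There is $C$ with the following property. For every $\mu>0$, adding suitable constants from $\{-\mu,0,\mu\}$ to the agents' noises gives*
$$\mathbb P_0(R(t)\ge\mu t)\ge1-C/\mu\qquad\text{for all }t\ge1 .$$

Thus $\{R(t)\}$ is tight under every bounded noise if and only if $\Theta<1$. For the envelopes $k=c\,t^{1/2-\beta}$ studied in [1], part (a) gives a bound $c_1\exp(-c't^{\gamma(1/2-\beta)})$ for every $\beta<1/2$.

The next theorem answers our question. Its negative part needs no bias.

**Theorem 2.** *Let $n\ge3$, let $\Delta$ be the diameter of $\mathcal G$, and put $\kappa=\lceil\Delta/2\rceil$. Suppose that both arcs of every edge are present.*

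(a) *If all $\alpha_e\le\alpha$, then $\Theta\le\kappa\alpha$. Hence, for $0<\alpha<1/\kappa$, Theorem 1(a) applies with $\gamma=1-\kappa\alpha$.*

(b) *Let one uniformly chosen edge interact at each time. There are non-increasing influence functions with exponents in $\{0,1/\kappa\}$, and bounded, diffuse, zero-mean noise, for which the dynamics is not stable. From every initial state,*
$$\liminf_{t\to\infty}\frac{\mathbb E R(t)}{t}>0,\qquad \limsup_{t\to\infty}\frac{R(t)}{t}>0\quad\text{a.s.}$$
*If $\Delta\ge4$, or if $\mathcal G$ is a bistar with $n\ge5$, all agents can be given the same noise law.*

Every influence function in (b) satisfies the two-agent stability condition with room to spare. With a common noise law, all differences $n_u-n_v$ are also bounded and symmetric, as assumed in [1]. Since $\kappa$ is unbounded, no positive exponent guarantees stability on all graphs.

## IV. Proof Outline of Theorems 1 and 2

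This section is informal.

### A. Agents of Equal Inertia

Fix a center $z$ and charge each agent for its distance from $z$, at a price that increases very steeply with its rank from the center. Suppose that $v$ can be pulled outwards by $u$. A path of arcs from $u$ back to $v$ contains an arc that pulls some agent inwards, at a place farther out. If the two arcs fire comparably often, the second more than pays for the first, whatever the constants in Definition 1.

### B. Extending to Unequal Inertia

In general, the two rates differ by powers of the distance. From optimal forests we obtain weights $p_v\in(0,1]$, and we charge at most order $d^{p_v}$ for moving $v$ by $d$. An arc $e=(v,u)$ then has *flow exponent* $J_e=p_v-\alpha_e$. The weights are such that every arc with $J_e>\gamma$ has a return path with flow exponents at least $J_e$.

These charges must be consistent at all scales at once. We achieve this by letting each agent's price density peak near the heavier agents. The resulting function is $O(R)$ and has drift at most $-cR^\gamma$ for large $R$. So $R$ halves in expected time $O(R^{1-\gamma})$, which gives Theorem 1(a).

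### C. Polarization Without Bias

For Theorem 2(b), take two agents at distance $\Delta$ and let those near each of them listen mainly towards it. Outside influence must then cross $\kappa$ weak arcs in quick succession, so its mean pull is of order $R^{1-\kappa\alpha}$. At $\alpha=1/\kappa$ this is bounded, and small prefactors make it small. One nonlinear link then converts skewed noise into a steady drift. This last step is a ratchet effect, in the sense familiar from Brownian motors [9].

## V. Feedback on a Bistar Social Graph

A bistar has two adjacent leaders, each with at least one follower attached as a leaf. We keep the averaging rule of Sec. II, whereas the followers in [1, Sec. V] copy their leader.

**Proposition 1.**

(a) *Let the leaders listen to each other with exponent $\alpha$, followers to their leader with exponent $\tilde\alpha$, and leaders to their followers with exponent $\hat\alpha$, where $\hat\alpha=\infty$ means not at all. Then*
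$$\Theta=\max\{\tilde\alpha,\ \alpha+(\tilde\alpha-\hat\alpha)_+\}.$$

(b) *On every bistar with $n\ge5$, the unstable system of Theorem 2(b), with a common noise law, becomes stable if the leaders stop listening to their followers.*

Feedback leaves $\Theta$ unchanged as long as $\hat\alpha\ge\tilde\alpha$. Once a leader heeds its followers more than they heed it, the excess is added to the exponent between the two leaders.

## VI. Concluding Remarks

For power-law influence, the link strength that guarantees stability is determined by the diameter alone. Our proof of concentration uses both inequalities in Definition 1, and we do not claim that the tail exponent $1-\Theta$ is optimal. We have not determined the critical exponent when each agent's own noise is required to be symmetric. In particular, the conjecture of [1] on concentration in the bistar without feedback, for all exponents below $2$, is not settled here.

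## Appendix A: Proof of Theorem 1

We use two lemmas, proved in Appendices B and C.

Fix $\vartheta\in(0,1]$. Let $H$ be a set of arcs with at most one leaving each agent. Its *cost* is the sum of its exponents, plus $\vartheta$ for each agent with no outgoing arc. Let $M$ be the least cost of a forest, and $M_v$ the least cost of a forest in which $v$ is a root. Put
$$p_v=1+M-M_v\le1,\qquad J_e=p_v-\alpha_e\quad\text{for }e=(v,u).$$

**Lemma 1.** *Let $F$ be a forest of cost $M$.*

(i) *Its roots have $p_v=1$, and its arcs have $J_e\ge1-\vartheta$.*

(ii) *Any arc $e$ with $J_e>1-\vartheta$ has both ends in one tree of $F$. It lies on a directed cycle whose arcs $e'$ all satisfy $J_{e'}\ge J_e$.*

(iii) *One can choose $F$ with one root if $\Theta\le\vartheta$, and with at least two roots if $\Theta\ge\vartheta$.*

Next let $B\subseteq\mathcal V$ carry any weights $p_v\in(0,1]$ with maximum $1$, and fix $\gamma\in(0,1]$. An arc $e=(v,u)$ with $v\in B$ is *major* if $J_e=p_v-\alpha_e\ge\gamma$, and *minor* otherwise.

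Let $1=q_1>\dots>q_m$ be the distinct weights in $B$. The agents of weight $q_j$ form *class* $j$. Put $\beta_i=q_i-q_{i+1}$, so that $\sum_{i<j}\beta_i=1-q_j<1$. For an opinion vector $x$, define
$$r_i(y)=1+\min_{v\in B:\,p_v\ge q_i}|y-x_v|,\qquad \delta(y,d)=\prod_{i<m}\Big(1+\frac{r_i(y)}d\Big)^{-\beta_i}\le1,$$
$$d_e=1+|x_u-x_v|,\qquad a_e=d_e^{J_e}\,\delta(x_v,d_e),\qquad a_B^*=\max_{e\text{ major}}a_e .$$
An empty maximum is $0$.

**Lemma 2.** *Suppose that all major arcs end in $B$. There is a function $V_B(x,z)$ of $(x_v-z)_{v\in B}$ with the following properties.*

(i) *If $w\in B$ and $p_w=1$, then $|x_w-z|\le V_B(x,z)\le C\max_{v\in B}|x_v-z|$.*

(ii) *$|V_B(x',z')-V_B(x,z)|\le C\big(1+|z'-z|+\max_{v\in B}|x'_v-x_v|\big)$.*

(iii) *Suppose that each major arc $e=(v,u)$ has a return path: a directed path from $u$, with all flow exponents at least $J_e$, that ends at $v$ or at an agent with opinion $z$. If $x'$ results from $x$ by one round of interactions without noise, then*
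$$\mathbb E V_B(x',z)-V_B(x,z)\le-c\,a_B^*+C\Big(1+\sum_{e\text{ minor}}d_e^{J_e}\Big).$$

### Proof of Theorem 1(a)

*Step 1: Drift.* Apply Lemma 1 with $\vartheta=1-\gamma\ge\Theta$, and take $F$ with a single root $w$. Its arcs are major, so all $p_v\ge\gamma$. Let $B$ consist of $w$ and the agents reachable from $w$ along major arcs.

Return paths exist for $V_{\mathcal V}$ when $z=x_w$. Indeed, use Lemma 1(ii) if $J_e>\gamma$, and follow $F$ to $w$ if $J_e=\gamma$. They exist for $V_B$ for every $z$, since in the second case the path can continue from $w$ to $v$.

Put $z_0=X_w(0)$ and
$$U(x)=\Lambda V_B(x,z_0)+V_{\mathcal V}(x,x_w)\ge0 ,$$
where $\Lambda$ is a large constant. Write $R$ for the range of $x$. We record three bounds.

- For some $\gamma'\in[0,\gamma)$, every minor arc has $d_e^{J_e}\le(1+R)^{\gamma'}$.
- Since $p_w=1$, we have $\delta(x_w,d_e)\ge1/2$. Hence
$$\mathbb E|x_w'-x_w|\le C\sum_{e\text{ leaving }w}d_e^{J_e}\le Ca_B^*+C(1+R)^{\gamma'}.$$
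- Some arc $e=(v,u)$ of $F$ has $d_e\ge(1+R)/n$. For this arc $\delta(x_v,d_e)\ge1/(n+1)$, so $a^*_{\mathcal V}\ge c(1+R)^\gamma$.

By Lemma 2(ii), the noise adds at most a constant to the drift of $U$, and moving the center $x_w$ adds at most $C(1+\mathbb E|x'_w-x_w|)$. Choose $\Lambda$ so that the negative drift of $\Lambda V_B$ absorbs the resulting term $Ca_B^*$. The drift of $U$ is then at most $-c(1+R)^\gamma+C(1+R)^{\gamma'}$. So there is $r_0\ge1$ such that the drift is at most $-cR^\gamma$ whenever $R>r_0$.

Now $U(X(0))\le CR(0)$. By optional stopping, if $R(0)\le2r$ and $r\ge r_0$, the set $\{R\le r\}$ is reached in mean time at most $Cr^{1-\gamma}$. Summing over $r=2^ir_0$, the hitting time $\tau$ of $\{R\le r_0\}$ satisfies
$$\mathbb E\tau\le CR(0)^{1-\gamma}.\tag{1}$$

*Step 2: Tail bound.* Interactions never increase the range. Hence $R(l)\le R(0)+S_l$, where $S_l=2\sum_{s<l}\max_v|n_v(s)|$. By the Chernoff bound, there is $b\ge1$ such that $\mathbb P(S_l\ge y)\le e^{-cy}$ for all $y\ge bl$.

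Let $r=\max\{r_0,R(0)\}$. After enlarging $c_1$, we may assume $k\ge2r$. Decomposing at the last visit to $\{R\le r\}$ gives $\mathbb P(R(t)\ge k)\le\sum_{l\ge1}\pi_l$. Here $\pi_l$ is the supremum, over initial states of range at most $r$, of
$$\mathbb P\big(R(s)>r\text{ for }1\le s\le l,\ R(l)\ge k\big).$$

If $l\le k/(2b)$, then $\pi_l\le\mathbb P(S_l\ge k/2)\le e^{-ck/2}$.

If $l>k/(2b)$, then $R\le2bl$ throughout $[0,l]$, except on an event of probability at most $e^{-cbl}$. By (1) and Markov's inequality, a block of $\lceil Cl^{1-\gamma}\rceil$ steps that starts with $R\le2bl$ visits $\{R\le r\}$ with probability at least $1/2$. The Markov property gives $\pi_l\le Ce^{-cl^\gamma}$.

Summing over $l$ proves the bound.

*Step 3: Stability.* Let the arcs of $F$ fire one at a time, in order of distance from $w$. Without noise, every opinion would then be a convex combination of the initial ones with weight at least $2^{-n}$ on $x_w$. This holds whether or not the reverse arcs also fire. So if all noises have modulus at most $\varepsilon$, the new range is at most $(1-2^{-n})R+2n\varepsilon$.

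Suppose the noise is diffuse. Repeating this sequence, for each $\varepsilon'>0$ and each sufficiently large $l$, the probability that $R(l)\le\varepsilon'$ is bounded below over all starts in $\{R\le r_0\}$. For small $\varepsilon'$, one more step makes the law of $(X_v-X_w)_{v\ne w}$ dominate a multiple of Lebesgue measure near $0$.

Thus $\{R\le r_0\}$ is a small set for the chain of differences, and the chain is aperiodic. By (1), this set is reached almost surely from every state, and the mean return time is bounded on it. An aperiodic Harris chain with such a set converges in total variation to its invariant law from every state [10, Thm. 13.0.1]. ∎

### Proof of Theorem 1(b)

Apply Lemma 1 with $\vartheta=1$, and take $F$ with distinct roots $w_+$ and $w_-$. Let $B_\pm$ consist of $w_\pm$ and the agents reachable from it along arcs with $J_e>0$. By Lemma 1(ii), these two sets are disjoint and each such arc has a return path to its own start. In particular, all weights in $B_\pm$ are positive.

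Apply Lemma 2 to $B_\pm$, with $\gamma$ the least positive flow exponent, or $\gamma=1$ if there is none. Minor arcs then have $J_e\le0$. So the interactions and the original noise increase $V_{B_\pm}$ by at most $C$ per step in expectation, for all $x$ and $z$.

Add $\pm\mu$ to the noise of the agents in $B_\pm$, and move the center $z$ by $\pm\mu$ at each step. This common translation leaves $V_{B_\pm}$ unchanged. By Lemma 2(i),
$$\mathbb E_0|X_{w_\pm}(t)\mp\mu t|\le Ct,$$
with $C$ independent of $\mu$. Markov's inequality at level $\mu t/2$ finishes the proof. ∎

## Appendix B: Proof of Lemma 1

We use an exchange argument of a kind that is standard for minimal forests (see, e.g., [8]). Let $Q$ be the vertex set of one tree of $F$. Let $H$ have at most one arc leaving each agent, and no cycle inside $Q$ or inside $Q^c$. Swap, between $F$ and $H$, the arcs that start in $Q$. No arc of $F$ joins $Q$ and $Q^c$, so both results are forests. Their total cost is $M+\operatorname{cost}(H)$.

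(i) A root has $M_v=M$. Deleting $e=(v,u)$ from $F$ gives $M_v\le M-\alpha_e+\vartheta$, that is, $J_e\ge1-\vartheta$.

(ii) Add $e=(v,u)$ to a forest of cost $M_v$ in which $v$ is a root. The result $H$ has cost $M+1-\vartheta-J_e<M$. So $H$ has a cycle, which is unique and contains $e$.

Deleting an arc $e'=(v',u')$ of this cycle leaves a forest in which $v'$ is a root. Hence $M_{v'}\le M+1-J_e-\alpha_{e'}$, that is, $J_{e'}\ge J_e$.

If $e$ left the tree $Q$ of $F$ that contains $v$, the exchange would give two forests of total cost below $2M$. This is impossible.

(iii) Let $\Theta\le\vartheta$, and take $F$ of cost $M$ with the fewest roots. Suppose it has $k\ge2$ roots. Let $H$ be a cheapest one-root forest, and let $Q$ be a tree of $F$ that avoids the root of $H$. The exchange gives forests with $2$ and $k-1$ roots. The first costs at least $T_2+2\vartheta\ge T_1+\vartheta=\operatorname{cost}(H)$. So the second costs at most $M$, a contradiction.

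If $\Theta\ge\vartheta$, then either no one-root forest exists or $T_2+2\vartheta\le T_1+\vartheta$. In both cases some cheapest forest has at least two roots. ∎

## Appendix C: Proof of Lemma 2

### Construction

Let $N_j(y)$ count the agents $v$ of class $j$ for which $y$ lies strictly between $z$ and $x_v$.

A *label* is a tuple $(k_1,\dots,k_{j-1},k_j+\frac12)$ with $1\le j\le m$ and integers $0\le k_i\le n$. No label is a proper prefix of another, so the lexicographic order $\prec$ is total. For a constant $K\ge1$ to be chosen, define $W\ge1$ on the labels, starting from the last one, so that
$$\lambda\prec\lambda'\quad\Longrightarrow\quad W(\lambda)\ge\big(KW(\lambda')\big)^{1+1/\gamma}.\tag{2}$$
Set
$$\rho_j(y)=\prod_{i<j}r_i(y)^{-\beta_i},\qquad \Phi_j(y)=\sum_{k=0}^{N_j(y)-1}W\big(N_1(y),\dots,N_{j-1}(y),k+\tfrac12\big),$$
$$V_B(x,z)=\sum_{j=1}^m\int_{\mathbb R}\rho_j(y)\Phi_j(y)\,dy .$$

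Property (i) follows from $\rho_1=1$, $\rho_j\le1$ and $W\ge1$. Until $K$ is fixed, only the constants written $C_K$ depend on it. The functions $r_i',\rho_j',\Phi_j'$ are those of a second configuration.

**Claim 1.** *Let $v$ have class at most $j$, and let $d\ge1$. Then*
$$\rho_j(y)\ge d^{q_j-1}\delta(x_v,d)\qquad\text{if }|y-x_v|\le d.\tag{3}$$
*Let $E\subseteq[x_v-d,x_v+d]$ be a set on which $r_i\le2r_i'+d$ for all $i<j$. Then*
$$\int_E\rho_j'\le Cd^{q_j}\delta(x_v,d).\tag{4}$$
*In particular, (4) holds for $\rho_j$ on the whole interval.*

*Proof.* Inequality (3) follows from $r_i(y)\le r_i(x_v)+d$.

For (4), put $s(y)=\min\{d,\min_{u\in B}|y-x_u'|\}$, so that $s\le r_i'$. On $E$,
$$r_i(x_v)+d\le2r_i'(y)+3d\le5\,\frac d{s(y)}\,r_i'(y)\qquad(i<j).$$
For $i\ge j$ we have $r_i(x_v)=1$, so those factors of $\delta(x_v,d)$ have product at least $1/2$. Hence $\rho_j'\le10\,s^{q_j-1}\delta(x_v,d)$ on $E$. Finally, $\int_Es^{q_j-1}\le(2+2n/q_j)d^{q_j}$. ∎

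**Claim 2.** *Let $P$ be the set of agents of class less than $j$ that move between $x$ and $x'$. Suppose that each $v\in P$ moves by at most $d_v/2$, where $d_v\ge1$. Then*
$$\int_{\mathbb R}|\rho_j'-\rho_j|\le C\sum_{v\in P}d_v^{q_j}\delta(x_v,d_v).$$

*Proof.* First take $y$ with $|y-x_v|\le d_v$ for some $v\in P$, and assign $y$ to such a $v$ with the largest $d_v$. Any agent $u$ of class less than $j$ moves by at most $|y-x_u|/2$ or by at most $d_v/2$. Therefore $r_i(y)\le2r_i'(y)+d_v$ for $i<j$. So (4) bounds the integrals of both $\rho_j$ and $\rho_j'$ over the points assigned to $v$.

At any other $y$, we have $|r_i'/r_i-1|\le\max_{v\in P}d_v/(2|y-x_v|)\le1/2$ for $i<j$. Hence
$$|\rho_j'-\rho_j|\le C\rho_j\sum_{v\in P}\frac{d_v}{|y-x_v|}.$$
The definition of $\delta$ gives $\delta(x_v,2^ld_v)\le2\cdot2^{l(1-p_v)}\delta(x_v,d_v)$. By (4), the term of $v$ contributes at most
$$C\,2^{-l(p_v-q_j)}d_v^{q_j}\delta(x_v,d_v)$$
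on the set $2^{l-1}d_v<|y-x_v|\le2^ld_v$. Since $p_v>q_j$, this is summable over $l\ge1$. ∎

The change in $V_B$ between two configurations is
$$\sum_j\int(\rho_j'-\rho_j)\Phi_j'+\sum_j\int\rho_j(\Phi_j'-\Phi_j).\tag{5}$$
The counts change only on a set of length at most $|z'-z|+\sum_{v\in B}|x_v'-x_v|$. Together with Claim 2 for $d_v=1+2|x_v'-x_v|$, this proves property (ii).

### One round of interactions

Let $e=(v,u)$, where $v\in B$ has class $j=j(e)$. When $e$ fires, $v$ sweeps the open interval $I_e$ between $x_v$ and $(x_u+x_v)/2$. Split $I_e\setminus\{z\}$ into the part $I_e^+$ that $v$ crosses while moving away from $z$, and the part $I_e^-$ that it crosses while moving towards $z$.

Put $\lambda_j^\pm(y)=(N_1(y),\dots,N_{j-1}(y),N_j(y)\pm\frac12)$. Define the *loss* and the *gain* of $e$ by
$$\ell_e=d_e^{-\alpha_e}\int_{I_e^+}\rho_jW(\lambda_j^+),\qquad g_e=d_e^{-\alpha_e}\int_{I_e^-}\rho_jW(\lambda_j^-).$$
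Let $\omega_e$ be the maximum of $W(\lambda_j^+)$ on $I_e^+$. Claim 1 gives
$$\ell_e\le C\omega_ea_e,\qquad g_e\ge\frac{a_e}{d_e}\int_{I_e^-}W(\lambda_j^-).\tag{6}$$

**Claim 3.** *Let $\beta=\min_i\beta_i$, or $\beta=1/2$ if $m=1$. Then*
$$\mathbb EV_B(x',z)-V_B(x,z)\le C\sum_e\ell_e-c\sum_eg_e+C_K\sum_ed_e^{-\beta}a_e ,\tag{7}$$
*where the sums run over the arcs that start in $B$.*

*Proof.* Let $\mathcal M$ be the set of those arcs that fire. Let $\mathcal M_0=\mathcal M$ if the matching is a single edge, and $\mathcal M_0=\emptyset$ otherwise. Almost everywhere,
$$\Phi_j'-\Phi_j\le\sum_{\substack{e\in\mathcal M\\ j(e)=j}}W(\lambda_j^+)\mathbf 1_{I_e^+}-\sum_{\substack{e\in\mathcal M_0\\ j(e)=j}}W(\lambda_j^-)\mathbf 1_{I_e^-}+C_K\sum_{\substack{e\in\mathcal M\\ j(e)<j}}\mathbf 1_{I_e}.$$

To see this, fix $y$. If an agent of class less than $j$ sweeps $y$, the last term suffices. Otherwise $N_1(y),\dots,N_{j-1}(y)$ are unchanged. By (2), each unit increase of $N_j(y)$ then adds at most $W(\lambda_j^+(y))$. If the matching is a single edge, at most one agent sweeps $y$, and an inward sweep by an agent of class $j$ removes exactly $W(\lambda_j^-(y))$.

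Insert this inequality into (5). By (4) and Claim 2, its last term and the first sum in (5) contribute at most $C_Kd_e^{p_v-\beta}\delta(x_v,d_e)$ for each $e=(v,u)\in\mathcal M$. Now take expectations, using $\mathbb P(e\in\mathcal M)\le Cd_e^{-\alpha_e}$ and $\mathbb P(e\in\mathcal M_0)\ge cd_e^{-\alpha_e}$. ∎

### Gains outweigh losses

Write $a^*=a_B^*$ and $g^*=\max_eg_e$.

**Claim 4.** *Suppose that $e=(v,u)$ is major and has a return path, that $d_e\ge2$, and that $I_e^+\neq\emptyset$. Then*
$$\omega_ea_e\le\frac CK\,(g^*+a^*).$$

*Proof.* By reflection, assume that $h=x_u-x_v>0$. Then $h\ge d_e/2$, and the midpoint $x_u-h/2$ exceeds $z$.

The return path, which we take to be simple, ends below this midpoint. Its descending arcs therefore cover $[x_u-h/4,x_u]$. One of them, $e'=(v',u')$, covers a length of at least $h/(4n)$ of this interval. Consequently
$$\sigma:=\frac{d_{e'}}{d_e}\ge\frac1{4n},\qquad x_{v'}\ge x_u-\frac h4,\qquad |x_{v'}-x_v|\le(4n+1)d_{e'} .$$
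The first and third bounds give
$$1+\frac{r_i(x_{v'})}{d_{e'}}\le(4n+2)\Big(1+\frac{r_i(x_v)}{d_e}\Big).$$
So $\delta(x_{v'},d_{e'})\ge\delta(x_v,d_e)/(4n+2)$. Since $J_{e'}\ge J_e\ge\gamma$,
$$a_{e'}\ge c\,\sigma^\gamma a_e.\tag{8}$$

The interval $(x_{v'}-h/(8n),x_{v'})$ is contained in $I_{e'}^-$ and lies above $I_e^+$. Take $y'$ in it and $y\in I_e^+$. As $y'>y>z$, we have $N_i(y')\le N_i(y)$ for all $i$. Hence $\lambda^-_{j(e')}(y')$ is entrywise at most $\lambda^+_{j(e)}(y)$ up to position $\min\{j(e),j(e')\}$, where it is strictly smaller. So it comes first in the order $\prec$. By (2), (6) and (8),
$$g_{e'}\ge c\,(K\omega_e)^{1+1/\gamma}\,\frac{a_{e'}}\sigma\ge c\,(K\omega_e)^{1+1/\gamma}\,\frac{a_e}\sigma .$$
Combining this with (8) eliminates $\sigma$:
$$(g^*+a^*)^{1+\gamma}\ge g_{e'}^\gamma\,a_{e'}\ge c\,(K\omega_ea_e)^{1+\gamma}.\qquad∎$$

We can now prove property (iii). Every major arc falls into one of three cases.

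- If $d_e<2$, then $a_e\le2$ and $\ell_e\le C_K$.
- If $d_e\ge2$ and $I_e^+=\emptyset$, then $\ell_e=0$, and (6) gives $a_e\le4g^*$.
- Otherwise, Claim 4 and (6) bound both $a_e$ and $\ell_e$ by $(C/K)(g^*+a^*)$.

For large $K$ it follows that $a^*\le2+4g^*$, and then that $\sum_{e\text{ major}}\ell_e\le C_K+(C/K)g^*$. Fix $K$ so large that the last term uses up at most half of the gain $cg^*$ in (7).

A minor arc contributes at most $C_Kd_e^{J_e}$ to (7). A major arc has $a_e\le d_e$, so $d_e^{-\beta}a_e\le(a^*)^{1-\beta}$. The right side of (7) is therefore at most
$$-ca^*+C_K(a^*)^{1-\beta}+C_K\Big(1+\sum_{e\text{ minor}}d_e^{J_e}\Big).$$
Young's inequality absorbs the middle term. ∎

## Appendix D: Proof of Theorem 2

### Proof of part (a)

Take a two-root forest attaining $T_2$. Some agent is within distance $\kappa$ of both roots. Let $o$ be the root whose tree does not contain this agent.

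Follow a shortest path from $o$ to this agent, and stop at the first vertex outside the tree of $o$. Make each earlier vertex of the path point to its successor. Every agent now leads to the other root, and at most $\kappa$ new arcs were used. So $T_1\le T_2+\kappa\alpha$. ∎

### Proof of part (b)

*Construction.* Put $\alpha=1/\kappa$. If $\kappa\ge2$, take $o,o'$ at distance $\Delta$ and a neighbor $v_1$ of $o$. If $\kappa=1$, take any three distinct agents $o,v_1,o'$ with $v_1$ adjacent to $o$.

The balls of radius $\kappa-1$ around $o$ and $o'$ are disjoint. For $v$ in one of them, let $h(v)$ be its distance to the center. If $h(v)\ge1$, choose as its *parent* a neighbor closer to that center. In all cases, let $o$ be the parent of $v_1$.

Fix a bounded, diffuse, zero-mean law with third moment $\mu_3\ne0$. There are two versions of the example.

- In the *basic version*, $v_1$ has this noise law and all other noises are uniform on $[-1,1]$.
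- In the *common-law version*, every agent has this noise law, and we use one more agent $v_2$, whose parent is $v_1$. If $\Delta\ge4$, let $o,v_1,v_2$ begin a shortest path to $o'$. On a bistar with $n\ge5$, let $v_1$ be a leader with at least two followers, let $o,v_2$ be two of them, and let $o'$ follow the other leader. In both cases $v_2$ lies outside the ball of $o'$.

Every arc from an agent to its parent has $G\equiv1$. Every other arc has $G(x)=\epsilon(1+x)^{-\alpha}$, with two changes:

- On $(o,v_1)$ we add $\eta(1-x/L)_+$. Moves caused by this term are *ratchet moves*.
- In the common-law version, we raise $G$ on $(v_1,v_2)$ to $1$ for $x\le L'$.

Moves caused by the terms $\epsilon(1+x)^{-\alpha}$ are *weak moves*. A weak move along $e$ has size at most $d_e$ and probability at most $\epsilon d_e^{-\alpha}$. We choose $L$ first, then $\eta\le1/2$ and $L'$, and finally $\epsilon\le1/2$.

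**Claim 5.** *For small $\epsilon$, the expected size of the weak moves of $o$ and $o'$ at time $t$ has upper limit at most $C\epsilon$ as $t\to\infty$. Here $C$ depends on neither $\epsilon$ nor $X(0)$.*

*Proof.* This expectation is at most $\epsilon\sum_e\mathbb Ed_e^{1-\alpha}$, summed over the arcs leaving $o$ or $o'$. That settles the case $\kappa=1$.

Let $\kappa\ge2$. For $v$ in one of the balls, let $Z_v$ be its opinion distance to the center, and let $p(v)=1-h(v)\alpha\in[\alpha,1]$. Put $m(t)=\max_v\mathbb EZ_v(t)^{p(v)}$.

Let $v$ have parent $u$, and write $p=p(v)$. With probability $1/|\mathcal E|$, the parent arc fires and replaces $Z_v$ by at most $(Z_v+Z_u)/2$. All other changes in $Z_v$ are bounded or come from weak moves. By subadditivity of $x\mapsto x^p$,
$$\mathbb EZ_v(t+1)^p\le(1-c_0)\mathbb EZ_v(t)^p+\mathbb EZ_u(t)^p+C+\epsilon\sum_e\mathbb Ed_e^{p-\alpha}.$$
Here $c_0=(1-2^{-\alpha})/|\mathcal E|$, and $e$ runs over the arcs leaving $v$ or its center.

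Since $p<p(u)$, Young's inequality gives $\mathbb EZ_u(t)^p\le c_0m(t)/4+C$. If $h(v)=\kappa-1$, then $p-\alpha=0$. Otherwise both ends of $e$ lie in the same ball with $h\le h(v)+1$, so $\mathbb Ed_e^{p-\alpha}\le3+2m(t)$.

For small $\epsilon$ we obtain $m(t+1)\le(1-c_0/2)m(t)+C$, so $\limsup m(t)\le C$. Finally, $\mathbb Ed_e^{1-\alpha}\le1+m(t)$ for every arc leaving a center. ∎

*A linear comparison process.* Let $Y$ have the coordinates $Y_i=X_{v_i}-X_o$, with $i=1$ in the basic version and $i=1,2$ in the common-law version. Put $\xi_i=n_{v_i}-n_o$. Then
$$Y(t+1)=A(t)Y(t)+\xi(t)+\zeta(t),$$
where $\zeta$ collects the ratchet moves and the weak moves. The matrix $A(t)$ acts as follows.

- If $\{o,v_1\}$ interacts, it halves $Y_1$.
- If $\{v_1,v_2\}$ interacts, it replaces $Y_2$ by the average of the two coordinates. It does the same to $Y_1$ provided that $|Y_1-Y_2|\le L'$.
- Otherwise, it is the identity.

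Define $\bar A(t)$ in the same way with $L'=\infty$. These matrices are i.i.d. and independent of the noise.

We use the maximum norm. All the matrices above have norm at most $1$. If $\{o,v_1\}$ and then $\{v_1,v_2\}$ interact, the product over those two steps has norm at most $3/4$. In the basic version the first interaction suffices. Hence, for any adapted process with $Z(t+1)=A(t)Z(t)+\chi(t)$ and finite $\alpha$-th moments,
$$\limsup_t\mathbb E\|Z(t)\|^\alpha\le C\limsup_t\mathbb E\|\chi(t)\|^\alpha.\tag{9}$$

Extend the edge choices and the noise to negative times, and put
$$\bar Y(t)=\sum_{s\ge0}\bar A(t-1)\cdots\bar A(t-s)\,\xi(t-1-s).$$
This process is stationary and satisfies $\bar Y(t+1)=\bar A(t)\bar Y(t)+\xi(t)$. By the same contraction, it has moments of all orders. Its law does not involve $L,\eta,L'$ or $\epsilon$.

**Claim 6.** *For some $L>0$, the function $\phi(y)=y(1-|y|/L)_+$ has $\nu_0:=\mathbb E\phi(\bar Y_1)\neq0$.*

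*Proof.* Let $(P_s,Q_s)$ be the first row of the $s$-th matrix product, with $Q_s=0$ in the basic version. Given the matrices, $\bar Y_1$ is a sum of independent centered terms $P_sn_{v_1}+Q_sn_{v_2}-(P_s+Q_s)n_o$. Thus $\mathbb E\bar Y_1^3$ equals
$$\mu_3\sum_s\mathbb EP_s^3\qquad\text{or}\qquad\mu_3\sum_s\mathbb E\big[P_s^3+Q_s^3-(P_s+Q_s)^3\big]$$
in the basic and common-law versions, respectively. Both values are nonzero. For the second, note that $P_s,Q_s\ge0$ and that $P_1Q_1>0$ with positive probability.

Since $\mathbb E\bar Y_1=0$,
$$L\,\mathbb E\phi(\bar Y_1)=-\mathbb E\big[\bar Y_1|\bar Y_1|\big]+\mathbb E\big[\bar Y_1(|\bar Y_1|-L)_+\big].$$
Suppose this vanishes for all $L$. Letting $L\to\infty$ shows that the first term is zero. Integrating over $L\in(0,\infty)$ then gives $\mathbb E\bar Y_1^3=0$, a contradiction. ∎

*The drift persists.* Fix this $L$. The constants in this paragraph and the next do not depend on $\eta,L',\epsilon$ or $X(0)$. We have $\mathbb E\|\zeta(t)\|^\alpha\le C(\eta+\epsilon)$, so (9) gives $\limsup_t\mathbb E\|Y(t)\|^\alpha\le C$.

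Apply (9) again to $Z=Y-\bar Y$, for which $\chi=\zeta+(A-\bar A)\bar Y$. The two matrices differ only if $\|Y\|>L'/2$. The Cauchy–Schwarz and Markov inequalities give
$$\limsup_t\mathbb E\|Y(t)-\bar Y(t)\|^\alpha\le C\big(\eta+\epsilon+(L')^{-\alpha/2}\big).$$
The function $\phi$ is bounded and Lipschitz, hence $\alpha$-Hölder. We can therefore fix $\eta>0$ and $L'$ so that, for all small $\epsilon$,
$$\limsup_t|\mathbb E\phi(Y_1(t))-\nu_0|\le|\nu_0|/2 .$$

The mean increment of $X_o-X_{o'}$ is $\eta\,\mathbb E\phi(Y_1(t))/(2|\mathcal E|)$, plus the contribution of the weak moves. By Claim 5, a small $\epsilon$ makes that contribution eventually less than $\nu:=\eta|\nu_0|/(16|\mathcal E|)$ in modulus. Hence, from every initial state,
$$\mathbb ER(t)\ge\big|\mathbb E[X_o(t)-X_{o'}(t)]\big|\ge\nu t\qquad\text{for all large }t .$$

Let $D$ bound the noise, so that $R(t)\le R(0)+2Dt$. Then $\mathbb P(R(t)\ge\nu t/2)\ge\nu/(6D)$ for all large $t$, and the dynamics is not stable. It also follows that the shift-invariant event $\{\limsup R(t)/t\ge\nu/2\}$ has probability at least $\nu/(6D)$ from every state. By Lévy's zero–one law, its probability is $1$. ∎

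## Appendix E: Proof of Proposition 1

(a) On a tree, a one-root forest is determined by its root. Put $s=(\tilde\alpha-\hat\alpha)_+$. The best root saves $s$ compared with rooting at a leader, so $T_1=(n-2)\tilde\alpha+\alpha-s$.

A two-root forest omits one edge and has a root in each remaining part. Omitting the leaders' edge gives at best $(n-2)\tilde\alpha-2s$. Omitting a follower's edge gives at best $T_1-\tilde\alpha$. Hence $\Theta=\max\{\alpha+s,\tilde\alpha\}$.

(b) In the system of Appendix D, both arcs between the leaders have exponent $1/2$, and each follower's arc has exponent $0$ or $1/2$. Delete the arcs from leaders to followers. A one-root forest then consists of all the followers' arcs and one arc between the leaders, and a two-root forest omits one of these. So $\Theta=1/2$, and Theorem 1(a) applies. ∎

## References

[1] S. Shree S, A. Chatterjee, and K. Jagannathan, "Finite time bounds for stochastic bounded confidence dynamics," arXiv:2212.13387.

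[2] F. Baccelli, A. Chatterjee, and S. Vishwanath, "Pairwise stochastic bounded confidence opinion dynamics: Heavy tails and stability," in *Proc. IEEE INFOCOM*, 2015.

[3] F. Baccelli, A. Chatterjee, and S. Vishwanath, "Pairwise stochastic bounded confidence opinion dynamics: Heavy tails and stability," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] J.-G. Dong and L. Qiu, "Flocking of the Cucker–Smale model on general digraphs," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] A. Cotil, "Flocking of the Cucker–Smale and Motsch–Tadmor models on general weighted digraphs via a probabilistic method," arXiv:2202.04899.

[6] A. D. Wentzell, "On the asymptotics of eigenvalues of matrices with elements of order $\exp\{-V_{ij}/(2\varepsilon^2)\}$," *Soviet Math. Dokl.*, vol. 13, 1972.

[7] T. Gan and M. Cameron, "A graph-algorithmic approach for the study of metastability in Markov chains," arXiv:1607.00078.

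[8] V. Buslov, "How trees on atoms of subset algebras define minimal forests and their growth," arXiv:2506.17921.

[9] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[10] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.
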